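# A Short Proof of the Stability of Diffusion Scattering on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation of graph signals should change little when the graph changes little. Gama, Ribeiro and Bruna stated such a guarantee for the diffusion scattering transform, in terms of the diffusion distance and the spectral gap $1-\beta$.

We give a short elementary proof. One algebraic identity controls the wavelets, and a one-line recursion controls the layers. For every non-expansive activation vanishing at zero, this yields a bound that is linear in the distance, with a cost per layer of order $(1-\beta)^{-1}$ in place of $(1-\beta)^{-3/2}$. For the modulus, which is the activation treated in the original proof, we obtain the published inequality with its exact constants, and its depth factor $k$ improves to $\min(k,5)$. For other activations we obtain the exact constants when $\beta\ge\sqrt3/2$, and otherwise lose a factor smaller than $6$ in one term.

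## 1 Introduction

A scattering transform is a convolutional network whose filters are fixed wavelets and whose activation is the modulus (Mallat, 2012). Since nothing is trained, it shows what the architecture alone contributes to stability. Gama et al. (2019a) carried the construction to graphs by means of diffusion wavelets (Coifman & Maggioni, 2006). Their main result, Theorem 5.3, compares the coefficients of order $k$ on two graphs at diffusion distance $d$:

$$
\big\|U_G(\rho\Psi_G)^k-U_{G'}(\rho\Psi_{G'})^k\big\|\le\Big(\frac{2d}{1-\beta_-}\Big)^{1/2}+k\sqrt{\frac{\beta^2(1+\beta^2)}{(1-\beta^2)^3}}\;d. \tag{1}
$$

Here $\Psi$ is the wavelet bank, $\rho$ the activation and $U$ the average. The numbers $\beta_-\le\beta<1$ are the second eigenvalues of the two diffusions.

This paper has three aims: (i) to prove stability by a short algebraic argument; (ii) to recover the constants in (1), which the original calculation does not justify; and (iii) to remove the dependence on depth. For (i), we use that each wavelet after the first has the form $X-X^2$ with $0\preceq X\preceq I$, and that this map is non-expansive in operator norm. For (ii) and (iii), we use that the modulus produces nonnegative signals, which lose a fixed fraction of their energy in every layer.

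The hypothesis on $\rho$ needs a comment. Inequality (1) is stated for non-expansive $\rho$, while its proof takes $\rho$ to be the absolute value. Some restriction is necessary, since (1) fails for $\rho\equiv1$. We prove (1) in full for the absolute value. For an arbitrary non-expansive $\rho$ with $\rho(0)=0$, our bound is stronger than the one the original calculation gives once its arithmetic is corrected, and it implies (1) when $\beta\ge\sqrt3/2$. For such general $\rho$ and smaller $\beta$ we fall short of the printed constant in the second term, by a factor below $6$. Section 6 shows that no argument using only the non-expansiveness of each activation layer can give that constant.

## 2 Related Work

The proof of Gama et al. (2019a) bounds the wavelet frame through a functional equation. It then removes the leading eigenvector from each diffusion, differentiates matrix powers along the segment between the two remainders, and runs an induction over layers. We keep its division into a wavelet estimate, a low-pass estimate and a propagation step. We need neither the functional equation nor the differentiation. We also avoid comparing the two remainders, which is the step that fails when the leading eigenvectors differ.

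The closest later results are those of Perlmutter et al. (2019) and Chew et al. (2022). They prove stability for asymmetric diffusions and for measure spaces, respectively, allowing different leading eigenvectors, with constants that depend on the gap. Gama et al. (2019b) treat relative perturbations, and Koke & Kutyniok (2022) treat general filter banks. We know of no derivation of the explicit inequality (1) in these works.

Several of our tools are known. Perlmutter et al. (2019) use the fact that the wavelet polynomials telescope to a partition of unity. Bounding polynomial filters through differences of powers is standard (see Kenlay et al., 2021). Our low-pass lemma is the one-vector case of Davis & Kahan (1970), and starts from the same residual as Lemma 5.2 of Gama et al. (2019a). Weighting the error of each layer by the norm of its input goes back to Mallat (2012).

The principle that the modulus moves energy to low frequencies appears in Mallat (2012) and Waldspurger (2016). On graphs with $n$ nodes, Zou & Lerman (2018) deduce from nonnegativity the decay rate $1-2/n$ for their wavelets. Related decay results are in Perlmutter et al. (2019) and Koke & Kutyniok (2022). We obtain a rate independent of the graph from the classical Perron–Frobenius inequality $\langle|y|,A|y|\rangle\ge|\langle y,Ay\rangle|$. No result of the cited papers is assumed below.

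## 3 Problem Set-up

### 3.1 Diffusions and Distances on Graphs

Graphs are weighted and undirected, with $n$ nodes of positive degree and no self-loops. (For $n\ge3$ the proofs allow self-loops without change.) If $W$ and $D$ are the weight and degree matrices, put

$$
A=D^{-1/2}WD^{-1/2},\qquad T=\tfrac12(I+A).
$$

The entries of $A$ are nonnegative, and $0\preceq T\preceq I$. The unit vector $v$ proportional to $D^{1/2}\mathbf 1$ has positive entries and satisfies $Tv=v$. Write

$$
P=vv^{\mathsf T},\qquad R=I-P,\qquad \beta_G=\|TR\|.
$$

Thus $\beta_G$ is the second largest eigenvalue of the lazy diffusion $T$.

Primes denote the same objects for a second graph $G'$ on $n$ nodes. The diffusion distance is $d=\min_\Pi\|T-\Pi^{\mathsf T}T'\Pi\|$, the minimum being over permutation matrices. As in Gama et al. (2019a), we label $G'$ by a minimizer, so that $d=\|T-T'\|$.

### 3.2 Problem Statement

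Let $\beta_-=\min(\beta_G,\beta_{G'})$ and $\beta=\max(\beta_G,\beta_{G'})$, and assume $\beta<1$. Let $\theta\in[0,\pi/2]$ be the angle between $v$ and $v'$. We abbreviate

$$
\varepsilon=\frac d{1-\beta_-},\qquad u=\frac\beta{1-\beta^2},\qquad K=\sqrt{\frac{\beta^2(1+\beta^2)}{(1-\beta^2)^3}}.
$$

The norm of a possibly nonlinear map $F$ is the least $C$ such that $\|F(x)\|\le C\|x\|$ for all $x$. Denoting the left side of (1) by $\mathcal E_k$, the inequality to be proved reads

$$
\mathcal E_k\le\sqrt{2\varepsilon}+kKd.
$$

## 4 Graph Diffusion Scattering

Fix a number of scales $J$, common to both graphs. The wavelets are

$$
\psi_0=I-T,\qquad \psi_j=T^{2^{j-1}}-T^{2^j}\quad(1\le j<J).
$$

Each of them annihilates $v$. Set $\Psi x=(\psi_jx)_{0\le j<J}$ and $Ux=\langle v,x\rangle$, and let $\rho:\mathbb R\to\mathbb R$ act entrywise. On a family of signals these maps act channel by channel, and families carry the $\ell^2$ norm. The representation with $m$ layers is

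$$
\Phi_G(x)=\big(U(\rho\Psi)^kx\big)_{0\le k<m}.
$$

**Proposition 4.1.** *For every graph and every signal $x$:*

*(a) $\|\Psi x\|\le\|x\|$, and $\sum_{j\ge i}\|\psi_jx\|^2\le\frac14\langle x,T^{2^{i-1}}x\rangle$ for $i\ge1$.*

*(b) $\big\|\Psi|x|\big\|^2\le\frac58\|x\|^2$ and $\big\|\Psi|\Psi x|\big\|^2\le\frac13\|x\|^2$.*

Part (a) suffices for stability. Part (b) is used for the exact constants and for uniformity in depth. All proofs are in the appendices.

## 5 Stability of Graph Diffusion Scattering

### 5.1 Stability of the Wavelets and of the Average

**Lemma 5.1.** *The wavelet banks satisfy*

$$
\|\Psi-\Psi'\|^2\le(2+4u^2)\,d^2+\tfrac12\beta^2\sin^2\theta.
$$

The last term accounts for the motion of the leading eigenvector. The next lemma bounds it.

**Lemma 5.2.** *We have $\|P-P'\|=\sin\theta\le\varepsilon$ and $\|U-U'\|\le\sqrt2\sin\theta$.*

### 5.2 Stability of the Scattering Coefficients

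**Theorem 5.3.** *Let $\beta<1$ and $k\ge0$.*

*(a) If $\rho$ is non-expansive and $\rho(0)=0$, then*

$$
\mathcal E_k\le\sqrt2\,\min(\varepsilon,1)+k\sqrt{2+6u^2}\;d.
$$

*(b) If $\rho$ is the modulus, then*

$$
\mathcal E_k\le\sqrt{2\varepsilon}+\min(k,5)\,Kd.
$$

*In particular, (1) holds for the modulus.*

*Remark.* The first term in (a) never exceeds $\sqrt{2\varepsilon}$. If $\beta^2\ge3/4$, then $K^2\ge7u^2\ge2+6u^2$, so (a) implies (1). For every $\beta$,

$$
2+6u^2=2+6\sum_{l\ge1}l\beta^{2l}\le2\sum_{l\ge0}(l+1)^2\beta^{2l}=2K^2/\beta^2.
$$

Hence (a) always gives (1) with $\sqrt2K/\beta$ in place of $K$. This is less than $6K$, because $\beta\ge1/4$ outside the trivial case $n=2$ (Appendix D).

Summing the squares of these bounds over $k$ controls the whole representation. For the modulus, one can also make that bound independent of the number of layers.

**Corollary 5.4.** *If $\rho$ is the modulus, then for every $m$ and every $x$,*

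$$
\|\Phi_G(x)-\Phi_{G'}(x)\|\le\frac{11\,d}{1-\beta}\,\|x\|.
$$

## 6 Examples

These examples explain the form of Theorem 5.3. They are not used in its proof.

**The original wavelet estimate.** Lemma 5.1 of Gama et al. (2019a) asserts that $\|\Psi-\Psi'\|\le2Kd$. However, the channel $\psi_0$ alone gives $\|\Psi-\Psi'\|\ge d$. The unit triangle has $\beta_G=1/4$, where $2K<0.57$. Slightly changing one of its weights therefore gives a counterexample.

The proof of that lemma also equates $\|TR-T'R'\|$ with $\|T-T'\|$. Consider the four-node paths with weights $(1,\eta,1)$ and $(1,\eta,2)$. As $\eta\to0$ we have $T-T'\to0$, while $v$ and $v'$ have different limits. So $TR-T'R'=(T-T')-(P-P')$ does not tend to zero.

Even granting that step, the calculation yields $2K/\beta$ per layer. An exponent $2r-2$ becomes $2r$ in the proof of the lemma, and the factor $2$ is dropped in the theorem.

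**The condition $\rho(0)=0$.** If $\rho\equiv1$, all coefficients of order one equal $\langle v,\mathbf 1\rangle$. This is $\sqrt n$ exactly when the graph is regular. A regular and an irregular graph thus give different outputs at $x=0$, and (1) fails.

**The limits of non-expansiveness.** Let $G$ be the 4-cycle. Let $G'$ have weight $(1-s)/2$ on the cycle edges and weight $s\le1/3$ on both diagonals. In a common eigenbasis,

$$
T=\operatorname{diag}\big(1,\tfrac12,\tfrac12,0\big),\qquad T'=\operatorname{diag}\big(1,\tfrac{1-s}2,\tfrac{1-s}2,s\big).
$$

Hence $d=s$, $\beta=1/2$ and $K=\sqrt{20/27}$. Take the last eigenvector $x=\frac12(1,-1,1,-1)$ as input. Use the identity as activation in the first $k-1$ layers and the modulus in the last. Along the path $(0,\dots,0)$ the two coefficients are $1$ and $(1-s)^k$.

With $s=1/(10k)$ and $k\to\infty$, their difference tends to $1-e^{-1/10}>0.095$, while the right side of (1) tends to $K/10<0.087$. So (1) does not follow from each activation being non-expansive and fixing zero. Theorem 5.3(a) does follow from this alone.

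## 7 Conclusions

Stability of diffusion scattering follows from an identity for $X-X^2$, a one-vector perturbation bound and the triangle inequality. With the nonnegativity of the modulus, the same argument gives the inequality of Gama, Ribeiro and Bruna as printed, and a Lipschitz bound that is uniform in depth.

We have not decided whether the printed constant holds for every fixed non-expansive activation with $\rho(0)=0$ when $\beta<\sqrt3/2$. By the last example, a proof would have to use that the activation is the same in all layers.

## A Proof of Proposition 4.1

**(a)** Write $\psi_j=p_j(T)$. On $[0,1]$ the polynomials $p_j$ are nonnegative, and $p_j\le1/4$ for $j\ge1$. Telescoping gives $\sum_jp_j\le1$ and $\sum_{j\ge i}p_j(t)\le t^{2^{i-1}}$ for $i\ge1$. Therefore

$$
Q(t):=\sum_jp_j(t)^2\le\max\big(1-t,\tfrac14\big),\qquad \sum_{j\ge i}p_j(t)^2\le\tfrac14t^{2^{i-1}}.
$$

Both claims follow by diagonalizing $T$.

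**(b)** Since $Q(t)\le1-\frac34t$, we have $\Psi^*\Psi=Q(T)\preceq\frac58I-\frac38A$. The entries of $A$ are nonnegative, so $\langle|y|,A|y|\rangle\ge|\langle y,Ay\rangle|$. Thus

$$
\big\|\Psi|y|\big\|^2\le\tfrac58\|y\|^2-\tfrac38|\langle y,Ay\rangle|\le\tfrac14\langle y,(I+3T)y\rangle.
$$

The first inequality gives the constant $5/8$. For the constant $1/3$, sum the outer inequality over $y=\psi_jx$, and use $(1+3t)\max(1-t,\frac14)\le\frac43$ on $[0,1]$. ∎

## B Proof of Lemma 5.1

Let $\Delta_j=\psi_j-\psi_j'$, so that $\|\Psi-\Psi'\|^2\le\sum_j\|\Delta_j\|^2$ and $\|\Delta_0\|=d$. For $j\ge1$ put $r=2^{j-1}$, $X=T^r$ and $Y=(T')^r$. Then

$$
\Delta_j=(\tfrac12I-X)(X-Y)+(X-Y)(\tfrac12I-Y),\qquad X-Y=\sum_{i=0}^{r-1}T^i(T-T')(T')^{r-1-i}.
$$

The factors $\frac12I-X$ and $\frac12I-Y$ have norm at most $\frac12$, and they commute with $R$ and $R'$ respectively. Hence $\|\Delta_1\|\le d$, and

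$$
\|R\Delta_jR'\|\le\|R(X-Y)R'\|\le r\beta^{r-1}d.
$$

The other three blocks of $\Delta_j$ are $P\Delta_jP'=0$, $R\Delta_jP'=\psi_jP'$ and $P\Delta_jR'=-P\psi_j'$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks, so

$$
\|\Delta_j\|^2\le r^2\beta^{2r-2}d^2+\|\psi_jv'\|^2+\|\psi_j'v\|^2.
$$

Now sum over $j\ge2$, that is, over $r=2,4,8,\dots$. Since $r^2\beta^{2r-2}\le4\sum_{r/2\le l<r}l\beta^{2l}$, the first terms contribute at most $4d^2\sum_{l\ge1}l\beta^{2l}=4u^2d^2$. By Proposition 4.1(a), applied to the vector $Rv'$ of norm $\sin\theta$,

$$
\sum_{j\ge2}\|\psi_jv'\|^2\le\tfrac14\|TRv'\|^2\le\tfrac14\beta^2\sin^2\theta.
$$

The third terms obey the same bound by symmetry. ∎

## C Proof of Lemma 5.2

By symmetry, assume $\beta_G=\beta_-$. Then

$$
(1-\beta_-)\sin\theta=(1-\beta_-)\|Rv'\|\le\|(I-T)v'\|=\|(T'-T)v'\|\le d.
$$

The symmetric matrix $P-P'$ has rank at most two and trace zero, and its square has trace $2\sin^2\theta$. Its norm is therefore $\sin\theta$. Finally, $\|v-v'\|^2=2(1-\cos\theta)\le2\sin^2\theta$, because $\cos\theta\ge0$. ∎

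## D Proof of Theorem 5.3

Fix $x$, and let $a_k=(\rho\Psi)^kx$ and $b_k=(\rho\Psi')^kx$. Put

$$
\delta=\|\Psi-\Psi'\|,\qquad e_k=\|a_k-b_k\|,\qquad E_k=\|Ua_k-U'b_k\|,\qquad \sigma_k=\sum_{i<k}\|a_i\|.
$$

**(a)** Proposition 4.1(a) gives $\|a_k\|\le\|x\|$ and

$$
e_{k+1}\le\|\Psi'(a_k-b_k)\|+\|(\Psi-\Psi')a_k\|\le e_k+\delta\|a_k\|.
$$

Since $e_0=0$, it follows that

$$
e_k\le\delta\sigma_k\le k\delta\|x\|. \tag{2}
$$

Hence $E_k\le(\|U-U'\|+k\delta)\|x\|$. By Lemma 5.2, $\|U-U'\|\le\sqrt2\min(\varepsilon,1)$ and $\beta\sin\theta\le\beta d/(1-\beta)\le2ud$. Lemma 5.1 then gives $\delta^2\le(2+6u^2)d^2$, which proves (a).

**(b)** Part (a) covers $k=0$. It also covers $n=2$, where $T$ does not depend on the single weight and so $d=0$. Assume $k\ge1$, $n\ge3$ and, by homogeneity, $\|x\|=1$. Write $a_{k,p}$ and $b_{k,p}$ for the channels of $a_k$ and $b_k$, and let

$$
M_k=\sum_p\max\big(\|a_{k,p}\|^2,\|b_{k,p}\|^2\big).
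$$

We prove three inequalities below:

$$
\delta\le Kd+\varepsilon, \tag{3}
$$

$$
E_k^2\le\min\big(M_k,\;e_k^2+\varepsilon M_k\big), \tag{4}
$$

$$
M_k(2+\sigma_k^2)\le4. \tag{5}
$$

They imply the theorem as follows. If $M_k\le2\varepsilon$, then $E_k\le\sqrt{2\varepsilon}$ by (4). Otherwise $\varepsilon<M_k/2$, and (2)–(5) give

$$
E_k\le\sigma_kKd+\sqrt{\sigma_k^2\varepsilon^2+\varepsilon M_k}\le\sigma_kKd+\sqrt{\tfrac12\varepsilon M_k(\sigma_k^2+2)}\le\sigma_kKd+\sqrt{2\varepsilon}.
$$

Here $\sigma_k\le k$, and Proposition 4.1(b) gives $\sigma_k\le2+3^{-1/2}\sum_{i\ge0}(5/8)^{i/2}<5$.

*Proof of (3).* Each graph satisfies $n/2\le\operatorname{tr}T\le1+(n-1)\beta_G$. Hence $\beta\ge\beta_-\ge1/4$ and $\varepsilon\ge4d/3$. By Lemmas 5.1 and 5.2, it suffices to show that

$$
(2+4u^2)d^2\le(Kd+\varepsilon)^2-\tfrac12\beta^2\varepsilon^2.
$$

The right side increases with $\varepsilon$. Substituting $\varepsilon=4d/3$, we are left with

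$$
\tfrac29+\tfrac89\beta^2+4u^2\le K^2+\tfrac83K.
$$

Since $(4\beta-1)(1-\beta)\ge0$, we have $\frac29+\frac89\beta^2\le\frac{10}9\beta\le\frac{10}9K$. Since $K^2=(\beta+\beta^{-1})u^3\ge2u^3$, the arithmetic–geometric mean inequality gives $K^2+\frac79K+\frac79K\ge(196/3)^{1/3}u^2\ge4u^2$. Adding the two estimates proves (3).

*Proof of (4).* Let $a,b\ge0$ be corresponding channels. By symmetry, assume $Ua\ge U'b$. As $U'b\ge0$, we have $(Ua-U'b)^2\le\|a\|^2$. If $Ua\le U'a$, then $(Ua-U'b)^2\le\|a-b\|^2$. Otherwise

$$
(Ua-U'b)^2-(U'a-U'b)^2\le(Ua)^2-(U'a)^2=\langle a,(P-P')a\rangle\le\varepsilon\|a\|^2.
$$

In both cases $(Ua-U'b)^2\le\|a-b\|^2+\varepsilon\|a\|^2$. Summing over the channels proves (4).

*Proof of (5).* For $k=1$ we have $\sigma_1=1$. By symmetry, assume $\|\psi_0x\|\ge\|\psi_0'x\|$. Proposition 4.1(a) then gives

$$
M_1\le\|\Psi x\|^2+\sum_{j\ge1}\|\psi_j'x\|^2\le\tfrac54,
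$$

which suffices. For $k\ge2$, use $M_k\le N_k:=\|a_k\|^2+\|b_k\|^2$. Proposition 4.1(b) gives $N_2(2+\sigma_2^2)\le\frac23\cdot6=4$, as well as $N_{k+1}\le\frac58N_k$ and $\|a_k\|^2\le\frac13$. By Cauchy–Schwarz,

$$
2+\sigma_{k+1}^2\le2+\tfrac85\sigma_k^2+\tfrac83\|a_k\|^2\le\tfrac85(2+\sigma_k^2).
$$

So $N_k(2+\sigma_k^2)$ is non-increasing for $k\ge2$, and (5) follows. ∎

## E Proof of Corollary 5.4

Keep the notation of Appendix D, with $\|x\|=1$. The map $Vy=(Uy,\Psi y)$ is a contraction, because $\|Vy\|^2=\|Py\|^2+\|\Psi Ry\|^2\le\|y\|^2$. With $\omega=\|V-V'\|$, we get

$$
(E_k^2+e_{k+1}^2)^{1/2}\le\|Va_k-V'b_k\|\le e_k+\omega\|a_k\|.
$$

Therefore $F_k=(e_k^2+\sum_{i<k}E_i^2)^{1/2}$ satisfies $F_0=0$ and $F_{k+1}\le F_k+\omega\|a_k\|$. It follows that

$$
\|\Phi_G(x)-\Phi_{G'}(x)\|\le F_m\le\omega\sigma_m\le5\omega.
$$

Finally, $(1-\beta)^2(2+4u^2)=2(1-\beta)^2+4\beta^2/(1+\beta)^2\le2(1-\beta)+\beta\le2$. Lemmas 5.1 and 5.2 then give

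$$
\omega^2\le(2+4u^2)d^2+\tfrac52\sin^2\theta\le\frac{9\,d^2}{2(1-\beta)^2},
$$

and $5\sqrt{9/2}<11$. ∎
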